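# A short proof of the convergence rate of the noise term in Lalley's filter

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Lalley's Filter
3. Visits to small balls
4. Convergence rate
5. Conclusion

## Abstract

Let $X_i$ be an orbit on a $C^2$ Axiom A attractor, started from the SRB measure. We observe $Y_i=X_i+Z_i$, where the errors are centered, independent of each other and of the orbit, and bounded by less than a fifth of a separation threshold. Stover showed that the noise term of Lalley's filter, with window $\kappa_n\to\infty$ and $\kappa_n=o(\log n)$, is almost surely eventually at most $n^{-\alpha}$, uniformly in $i$, for every $\alpha<1/2$. We give a short proof that uses neither symbolic dynamics nor a concentration inequality. We also show that, unless the attractor is a periodic sink, the maximal *total* error decays more slowly than every power of $n$. This corrects a corollary in Stover's paper.

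## 1 Introduction

Suppose that $Y_i=X_i+Z_i$ is observed for $1\le i\le n$, where $X_i=F(X_{i-1})$ and $X_0$ is drawn from the SRB measure of an attractor of a $C^2$ Axiom A diffeomorphism $F$. The errors are independent, centered and uniformly small (Hypotheses 2.1 and 2.2). Lalley's filter [Lal99] estimates $X_i$ by averaging $Y_\nu$ over the set $A_i$ of times $\nu$ whose surrounding observations resemble those surrounding $i$. The comparison extends $\kappa_n$ steps each way, with $\kappa_n\to\infty$ and $\kappa_n=o(\log n)$. Stover's rate of convergence theorem [Sto04, Theorem 4.1] says that, for every $\alpha<1/2$, almost surely the averages of the noise over all the sets $A_i$ are eventually at most $n^{-\alpha}$ in norm.

Two things must be shown: every $A_i$ is large, and the sum of the noise over it is small. For the first, Stover quotes a lemma of Lalley, which rests on Markov partitions and Gibbs states. For the second, he follows Lalley in splitting $A_i$ into residue classes, and applies Kolmogorov's exponential inequality to the large classes. Lalley and Nobel [LN06, Section 6.2] replace this splitting by conditioning and McDiarmid's inequality, and obtain the rate at those $i$ for which $A_i$ is large. Their argument together with Lalley's lemma is the shortest earlier proof we know of.

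We prove both halves directly. The size of $A_i$ comes from a single recursion for the Laplace transform of the time spent near a point (Lemma 3.1). It needs no coding and no mixing estimate. The noise sum is bounded by expanding one even moment (Lemma 4.1), with no splitting and no conditioning. The only probabilistic tools are Markov's inequality and the Borel–Cantelli lemma.

Corollary 4.1 of [Sto04] asserts the same rate for the total error $\max_i|\hat X_i-X_i|$. That assertion is false unless the attractor is a periodic sink, and our Corollary 4.1 replaces it.

For background on Axiom A attractors and SRB measures, see [Bow75] and [CLP17].

## 2 Lalley's Filter

Let $F$ be a $C^2$ Axiom A diffeomorphism of a manifold embedded in $\mathbf R^d$. Let $\Lambda$ be an attractor, that is, an attracting basic set. In particular, $F$ is topologically transitive on $\Lambda$. Write $\mu$ for the SRB measure on $\Lambda$, and let $L\ge2$ be a Lipschitz constant for both $F$ and $F^{-1}$ on $\Lambda$.

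As in [Sto04], $\Delta\in(0,1)$ is a *separation threshold* with constant $C>0$. This means that whenever $x,y\in\Lambda$ and $0<|x-y|<\Delta$, we have $|F^kx-F^ky|>\Delta$ for some $|k|\le -C\log|x-y|$.

**HYPOTHESIS 2.1** The $Z_i$ are independent random vectors with $EZ_i=0$ and $|Z_i|\le\delta$, where $0<5\delta<\Delta$.

**HYPOTHESIS 2.2** $X_0$ has law $\mu$ and is independent of the sequence $(Z_i)$.

Fix positive integers $\kappa=\kappa_n\to\infty$ with $\kappa_n=o(\log n)$, and let $I=\{\kappa+1,\dots,n-\kappa\}$. (Stover also admits the indices $\kappa$ and $n-\kappa+1$, which require $Y_0$ and $Y_{n+1}$. Everything below holds verbatim if they are added to $I$.) For $i\in I$, the filter is

$$A_i=\Big\{\nu\in I:\max_{|k|\le\kappa}|Y_{\nu+k}-Y_{i+k}|<3\delta\Big\},\qquad \hat X_i=\frac1{|A_i|}\sum_{\nu\in A_i}Y_\nu .$$

Its error is the sum of a bias term and a noise term:

$$\hat X_i-X_i=B_i+\bar Z_i,\qquad B_i=\frac1{|A_i|}\sum_{\nu\in A_i}(X_\nu-X_i),\qquad \bar Z_i=\frac1{|A_i|}\sum_{\nu\in A_i}Z_\nu. \tag{1}$$

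The following observation goes back to [Lal99].

**LEMMA 2.1** *Assume Hypothesis 2.1 and put $\sigma=\delta L^{-\kappa}$. For $i,\nu\in I$,*
$$|X_\nu-X_i|<\sigma\ \Longrightarrow\ \nu\in A_i\ \Longrightarrow\ |X_\nu-X_i|<e^{-\kappa/C}.$$

PROOF: The distances $|X_{\nu+k}-X_{i+k}|$ and $|Y_{\nu+k}-Y_{i+k}|$ differ by at most $2\delta$. If $|X_\nu-X_i|<\sigma$, the former is less than $\delta$ for all $|k|\le\kappa$, so $\nu\in A_i$. If $\nu\in A_i$, the former is less than $5\delta<\Delta$ for all $|k|\le\kappa$, so either $X_\nu=X_i$ or $\kappa<-C\log|X_\nu-X_i|$. ∎

## 3 Visits to small balls

### 3.1 Standard facts

Let $W^s_\rho(x)$ and $W^u_\rho(x)$ be the discs of radius $\rho$ about $x\in\Lambda$ in its stable and unstable manifolds. We fix $\rho\in(0,1)$ small enough that the following three facts hold.

**(A) Stable manifold theorem** ([Bow75, Theorem 3.2], [CLP17, Section 4.1]). The discs $W^u_{2\rho}(x)$ lie in $\Lambda$ and vary continuously with $x$ in the $C^1$ topology. For some $\lambda\in(0,1)$ and all $j\ge0$, the sets $F^jW^s_\rho(x)$ and $F^{-j}W^u_{2\rho}(x)$ have diameter at most $\lambda^j$. For some $\gamma>0$, a point whose forward (backward) orbit stays within $\gamma$ of that of $x$ lies in $W^s_\rho(x)$ (in $W^u_\rho(x)$).

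**(B) Shadowing** ([Bow75, Proposition 3.6]). There is $\eta>0$ such that, for every sequence $(w_j)_{j\in\mathbf Z}$ in $\Lambda$ with $|Fw_j-w_{j+1}|<\eta$, some $z\in\Lambda$ has $|F^jz-w_j|<\gamma$ for all $j$.

**(C) The SRB property** ([CLP17, Definition 2.1, Theorem 2.2 and Section 4.2]). The measure $\mu$ is invariant. The set $\Lambda$ is covered by finitely many boxes $Q_1,\dots,Q_N$, each a disjoint union of discs $D=W^u_{2\rho}(x)$. In each box, the conditional probabilities $\mu_D$ of $\mu$ on these discs have densities with respect to volume on $D$, and the densities are bounded below by a positive constant.

We use two immediate consequences. First, since $\dim D\le d$, (A) and (C) give $c>0$ such that, for each of these discs $D=W^u_{2\rho}(x)$,

$$\mu_D\{v:|v-z|\le s\}\ge cs^d\qquad\text{for } z\in W^u_\rho(x),\ 0<s\le\rho. \tag{2}$$

Second, there is an integer $T$ such that, for all $x,x'\in\Lambda$,

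$$F^tz\in W^s_\rho(x')\qquad\text{for some } z\in W^u_\rho(x)\text{ and some } 0\le t\le T. \tag{3}$$

To see this, cover $\Lambda$ by finitely many relatively open sets of diameter less than $\eta$. Transitivity, applied to each pair of them, gives $w\in\Lambda$ and a uniformly bounded $t\ge2$ with $|w-Fx|<\eta$ and $|F^{t-1}w-x'|<\eta$. Shadow the sequence $\dots,F^{-1}x,\,x,\,w,\dots,F^{t-2}w,\,x',\,Fx',\dots$, with $x$ at time $0$, and apply (A).

### 3.2 Counting the visits

The idea of the next proof is that the points of an unstable disc have almost the same past, while a definite fraction of them will soon pass near any prescribed point. The first observation is the usual bounded distortion estimate, as in the geometric construction of SRB measures [PS82]. Losing a fixed fraction of mass in each round is a familiar scheme for estimating escape rates.

**LEMMA 3.1** *There is a constant $K>0$ with the following property. Let $X_0$ have law $\mu$, and let $r=r_n\to0$ with $\log(1/r)=o(\log n)$. Then almost surely, for all large $n$,*
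$$\#\{\nu\in I:|X_\nu-y|<2r\}\ \ge\ r^Kn\qquad\text{for every } y\in\Lambda .$$

PROOF: Let $n$ be large. Let $u$ be the least integer with $\lambda^u\le r/4$, and put $\ell=u+T+1=O(\log(1/r))$. Fix $y\in\Lambda$, let $f(x)=\max(r-|x-y|,0)$, and define

$$g_m=\exp\Big(-\sum_{j=1}^{m}f\circ F^{-j}\Big),\qquad h=1-\exp\Big(-\sum_{j=0}^{\ell-1}f\circ F^{j}\Big),\qquad a_m=\int g_m\,d\mu .$$

Since $g_m(1-h)=g_{m+\ell}\circ F^\ell$ and $\mu$ is invariant,

$$a_m-a_{m+\ell}=\int g_mh\,d\mu. \tag{4}$$

Consider a disc $D=W^u_{2\rho}(x)$ from (C). As $f$ is 1-Lipschitz, (A) shows that $\log g_m$ varies on $D$ by at most $\sum_{j\ge1}\lambda^j$. Hence

$$\inf_D g_m\ge b\int g_m\,d\mu_D,\qquad b=e^{-\lambda/(1-\lambda)}. \tag{5}$$

Next take $z$ and $t$ from (3) with $x'=F^{-u}y$. By (A), $|F^{t+u}z-y|\le r/4$. Every point of $D$ within $s=rL^{-\ell}/4$ of $z$ is therefore within $r/2$ of $y$ at time $t+u<\ell$. At such points $h\ge1-e^{-r/2}\ge r/4$, so (2) gives

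$$\int h\,d\mu_D\ge cs^dr/4. \tag{6}$$

By (5) and (6), $\int g_mh\,d\mu_D\ge(bcs^dr/4)\int g_m\,d\mu_D$. Integrate this over the discs of each box and add over the boxes. Every point of $\Lambda$ lies in at least one box and at most $N$, so (4) yields

$$a_{m+\ell}\le(1-p)\,a_m,\qquad p=\frac{bcs^dr}{4N}. \tag{7}$$

Because $\ell=O(\log(1/r))$, there is a constant $K$, depending only on $F$ and $\Lambda$, such that $p/\ell\ge4r^K$ for small $r$. The sequence $a_m$ is nonincreasing and $a_0=1$. Thus, for large $n$,

$$a_{|I|}\le\exp\big(-p\lfloor |I|/\ell\rfloor\big)\le\exp(-2r^Kn).$$

Let $V_y=\#\{\nu\in I:|X_\nu-y|<r\}$. Then $V_y\ge\sum_{\nu\in I}f(X_\nu)$, so $Ee^{-V_y}\le a_{|I|}$ by invariance. Markov's inequality gives, uniformly in $y$,

$$P(V_y<r^Kn)\le\exp(-r^Kn)=\exp(-n^{1-o(1)}).$$

Finally, choose $O(r^{-d})=n^{o(1)}$ points of $\Lambda$ such that every point of $\Lambda$ is within $r$ of one of them. By Borel–Cantelli, almost surely $V_y\ge r^Kn$ at all these points for all large $n$. The triangle inequality finishes the proof. ∎

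## 4 Convergence rate

Put $U_i=\sum_{\nu\in A_i}Z_\nu$. We bound its moments by counting nonzero terms, as in Cantelli's proof of the strong law. The starting point (8) is Lalley's observation, in the form given in [LN06, Lemma 2].

**LEMMA 4.1** *Under Hypotheses 2.1 and 2.2, $\ \max_{i\in I}E|U_i|^{2q}\le n^{q+o(1)}$ for each fixed integer $q\ge1$.*

PROOF: Let $n$ be so large that $e^{-\kappa/C}\le\delta$. Then

$$\nu\in A_i\iff |X_\nu-X_i|<\delta\ \text{ and }\ |Y_{\nu+k}-Y_{i+k}|<3\delta\ \text{ for } 1\le|k|\le\kappa. \tag{8}$$

The forward implication follows from Lemma 2.1, and the reverse one from $|Z_\nu-Z_i|\le2\delta$. So the indicator of $\{\nu\in A_i\}$ is a function of $X_0$ and of the vectors $Z_{\nu+k},Z_{i+k}$ with $1\le|k|\le\kappa$.

Write $\xi_\nu=Z_\nu\mathbf 1\{\nu\in A_i\}$ and expand:

$$E|U_i|^{2q}=\sum_{\nu_1,\dots,\nu_{2q}\in I}E\big[\langle\xi_{\nu_1},\xi_{\nu_2}\rangle\cdots\langle\xi_{\nu_{2q-1}},\xi_{\nu_{2q}}\rangle\big].$$

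For a given term, set $\nu_0=i$ and form a graph on $\{0,\dots,2q\}$ by joining distinct $j,j'$ when $|\nu_j-\nu_{j'}|\le\kappa$. Suppose some vertex $j\ge1$ is isolated. Then $Z_{\nu_j}$ occurs exactly once as a factor and enters none of the indicators. The product is thus linear in $Z_{\nu_j}$, with coefficients independent of it, and has mean zero.

In any other term, each component not containing $0$ has at least two vertices, so there are at most $q$ such components. Choosing one index from each, we get a list of $q$ elements of $I$ (padded if necessary) such that every $\nu_j$ is within $2q\kappa$ of $i$ or of a listed element. There are at most $n^q$ lists, and each term is at most $\delta^{2q}$ in absolute value. Hence

$$E|U_i|^{2q}\le n^q\big[(q+1)(4q\kappa+1)\,\delta\big]^{2q}=n^{q+o(1)}.\qquad∎$$

**THEOREM 4.1** (Stover [Sto04]) *Assume Hypotheses 2.1 and 2.2, with $\kappa_n\to\infty$ and $\kappa_n=o(\log n)$. For every $\alpha<1/2$,*
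$$P\Big(\max_{i\in I}|\bar Z_i|>n^{-\alpha}\ \text{ i.o.}\Big)=0 .$$

PROOF: Write $\alpha=1/2-2\epsilon$. Apply Lemma 3.1 with $r=\sigma/2$ and $y=X_i$, and then Lemma 2.1. Almost surely, for all large $n$,
$$\min_{i\in I}|A_i|\ge(\sigma/2)^Kn\ge n^{1-\epsilon}.$$
By Lemma 4.1 and Markov's inequality,
$$P\Big(\max_{i\in I}|U_i|>n^{1/2+\epsilon}\Big)\le n^{1-2q\epsilon+o(1)},$$
which is summable if $q>1/\epsilon$. By Borel–Cantelli, almost surely $|\bar Z_i|=|U_i|/|A_i|\le n^{-1/2+2\epsilon}=n^{-\alpha}$ for all large $n$ and all $i\in I$. ∎

The proof of Stover's theorem is now complete. It remains to see what the theorem implies for the total error.

**COROLLARY 4.1** *Under the hypotheses of Theorem 4.1, almost surely, for all large $n$,*
$$\max_{i\in I}|\hat X_i-X_i|\le2e^{-\kappa_n/C}.$$
*Suppose also that the unstable manifolds have positive dimension, that is, $\Lambda$ is not a periodic sink. Then there is a constant $C'>0$ such that almost surely, for all large $n$,*
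$$\max_{i\in I}|\hat X_i-X_i|\ge e^{-C'\kappa_n}=n^{-o(1)}.$$

PROOF: By Theorem 4.1, the noise term in (1) is eventually at most $n^{-1/4}$, which is negligible compared with any fixed power of $e^{-\kappa}$. Lemma 2.1 gives $|B_i|\le e^{-\kappa/C}$, and the upper bound follows.

For the lower bound, choose $i\in I$ with $|X_i|$ maximal. For every $\nu\in I$,

$$2\langle X_i,X_i-X_\nu\rangle=|X_i|^2-|X_\nu|^2+|X_i-X_\nu|^2\ge|X_i-X_\nu|^2. \tag{9}$$

The disc $W^u_\rho(X_i)\subset\Lambda$ is connected, and its diameter is bounded below by a positive constant. For large $n$ it therefore contains a point $y$ with $|y-X_i|=\sigma/2$. By Lemma 3.1 with $r=\sigma/8$, at least $(\sigma/8)^Kn$ indices $\nu\in I$ satisfy $\sigma/4<|X_\nu-X_i|<\sigma$. They all belong to $A_i$ by Lemma 2.1. Let $R=\max_{x\in\Lambda}|x|$. Averaging (9) over $A_i$ and using $|A_i|\le n$, we get

$$2R\,|B_i|\ge\frac1{|A_i|}\sum_{\nu\in A_i}|X_i-X_\nu|^2\ge(\sigma/8)^K(\sigma/4)^2 .$$

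Since $\sigma=\delta L^{-\kappa}$, the lower bound holds with $C'=(K+3)\log L$. ∎

So on every attractor other than a periodic sink, Smale's solenoid included, the rate $n^{-\alpha}$ stated in [Sto04, Corollary 4.1] fails for each $\alpha>0$. The faulty step is display (10) of that paper. It asserts a polynomial rate for $B_i$, but averaging many vectors of size at most $e^{-\kappa/C}$ need not reduce their size.

## 5 Conclusion

Under Hypotheses 2.1 and 2.2, with $\kappa_n\to\infty$ and $\kappa_n=o(\log n)$, Stover's theorem follows from two short computations. The recursion (7) shows that every $A_i$ has $n^{1-o(1)}$ elements, and a moment expansion shows that the noise over it sums to at most $n^{1/2+o(1)}$. Unless the attractor is a periodic sink, the uniform accuracy of the filter is set by its bias, and the maximal error eventually lies between $e^{-C'\kappa_n}$ and $2e^{-\kappa_n/C}$.
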